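\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ar}{\mathcal{A}_r}
\newcommand{\Cr}{\mathcal{C}_r}
\newcommand{\Bw}{\mathcal{B}_{\omega r}}
\newcommand{\Bf}{\mathcal{B}_{fr}}
\newcommand{\Hto}{\mathcal{H}_2}
\newcommand{\Hmin}{\mathcal{H}_{-}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title[Exact finite-frequency fault detection: a short proof]
{Exact Fault Detection Design with Frequency Content Information:
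A Short Proof by Endpoint Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Dong, Pan, Pequito and Mohajerin Esfahani
that the mixed $\Hmin/\Hto$ design of a stable discrete-time fault detection
filter, over finitely many closed frequency intervals, is equivalent to a finite
program with bilinear matrix inequalities, up to an arbitrarily small margin.
The original proof invokes the generalized Kalman--Yakubovich--Popov (GKYP)
lemma and Finsler's lemma. A short proof that assumes neither is given here.
After a standard separation step, the difficulty is to split a dual matrix into
sinusoids with frequencies in the prescribed interval. It is shown that, once
the sinusoids at one endpoint are removed, the remaining state vectors are
linearly independent and can be cancelled. This replaces the change of
variables, contractive matrix completion and Cayley transform of the standard
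argument. The companion theorem on fault estimation follows from the same proof.
\end{abstract}

\maketitle

\section{Introduction}

A fault detection filter turns the inputs and measurements of a plant into a
residual, which should react to faults while ignoring disturbances and noise.
When the faults are known to occupy certain frequency ranges, sensitivity is
needed only there. This still imposes one constraint for each frequency in a
continuum, so an exact design method has to replace infinitely many constraints
by finitely many without loss.

\textbf{Fault detection:}
Worst-case sensitivity is measured by the $\Hmin$ index~\cite{LWY}. Dong, Pan,
Pequito and Mohajerin Esfahani~\cite{DPPM} combine this index with an $\Hto$
noise bound and with disturbance decoupling in the differential-algebraic
framework of~\cite{NF}. Their main result~\cite[Theorem~3.1]{DPPM} is an exact
finite reformulation of the design problem. Its proof assembles three cited
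results: the GKYP lemma of Iwasaki and Hara~\cite{IH}, Finsler's
lemma~\cite{BEFB}, and a matrix inequality for the $\Hto$ norm~\cite{OGB}.
Nearly all of the difficulty lies in the first.

\textbf{Proofs of the GKYP lemma:}
The standard route follows Rantzer's proof of the classical
lemma~\cite{Rantzer}; see~\cite{IMF,IH,YD}, and also \cite{BV,Ebihara} for
related arguments. If the matrix inequality is infeasible, separation produces a
positive semidefinite matrix, which is then split into rank-one terms with
admissible frequencies. The most direct account of this splitting known to us is
that of You and Gattami~\cite[Lemmas~6, 9, 10 and Algorithm~2]{YG}, which rests
on a factorization lemma of Iwasaki, Meinsma and Fu~\cite{IMF}. It has four
steps. A change of variables turns the arc into a line segment. A singular value
decomposition determines part of a skew-Hermitian matrix. The missing block is
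filled in so that the whole matrix is a contraction. A Cayley transform then
gives a unitary matrix with spectrum in the arc. Chao and
Vandenberghe~\cite[Theorem~1]{CV} give a constructive version for general
pencils and curves, using singular value and Schur decompositions.

For scalar Toeplitz matrices, Yang and Xie~\cite[Theorem~2]{YX} argue
differently. If the matrix is nonsingular, they subtract an atom at an endpoint
of the interval. They then apply the unrestricted Vandermonde decomposition and
cancel the Vandermonde factor. Prescribing an endpoint atom is also classical in
moment theory~\cite{KN}. The idea of removing an endpoint and then cancelling,
used below, is due to these works. The argument in~\cite{YX}, however, needs
Vandermonde vectors at distinct frequencies to be independent. With several
fault channels, state vectors at distinct frequencies can even be parallel.

\textbf{Main contributions:}
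The statements proved here are known, and the contribution is a simpler proof.
\begin{itemize}[leftmargin=6mm]
\item \textbf{Splitting by a rank count:}
For an arbitrary state-space system, either an endpoint sinusoid can be removed
from the dual matrix, or its state block has full column rank
(Lemma~\ref{lem:split}). This observation replaces all four steps above and needs
no unrestricted decomposition as input. A single frequency, a proper arc and the
whole circle are handled by the same lines.
\item \textbf{Self-contained exact reformulation:}
One separation argument yields the sensitivity constraint in its final form,
including the real auxiliary matrix (Proposition~\ref{prop:cert}). This gives
the detection theorem (Theorem~\ref{thm:FD}) and the estimation
theorem~\cite[Theorem~4.1]{DPPM} (Corollary~\ref{cor:FE}). Besides basic linear
algebra, only the separating hyperplane theorem and Parseval's identity are used.
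\end{itemize}

Section~\ref{sec:model} recalls the design problem. Sections~\ref{sec:FD}
and~\ref{sec:FE} state the results for detection and estimation, and
Section~\ref{sec:proofs} contains all proofs. Section~\ref{sec:concl} concludes.
The thresholding rule and the sampled relaxation in~\cite{DPPM} are separate
results and are not treated.

\medskip\noindent\textbf{Notation.}
The positive reals are written $\R_+$, and $j$ is the imaginary unit. For a
matrix $M$, the symbols $M^\top$, $M^*$ and $\|M\|_F$ stand for its transpose,
conjugate transpose and Frobenius norm. Vector norms are Euclidean. The relations
$\succ$ and $\succeq$ refer to the semidefinite order, and a block $*$ is fixed by
Hermitian symmetry. A polynomial (matrix) is stable if its roots (eigenvalues)
lie in the open unit disk.

\section{Model Description and Problem Statement}\label{sec:model}

The setting is that of~\cite{DPPM}. The plant has real coefficients and reads
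\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+B_dd(k)+B_\omega\omega(k)+B_ff(k),\\
y(k)&=Cx(k)+Du(k)+D_\omega\omega(k)+D_ff(k),
\end{align*}
with state $x\in\R^{n_x}$, output $y\in\R^{n_y}$, input $u$, disturbance $d$,
noise $\omega$ and fault $f\in\R^{n_f}$. Let $\q$ be the forward shift, and put
$H(\q)=H_0+H_1\q$, where
\[
H_0=\begin{bmatrix}A&B_d\\C&0\end{bmatrix},\quad
H_1=\begin{bmatrix}-I&0\\0&0\end{bmatrix},\quad
L=\begin{bmatrix}0&B\\-I&D\end{bmatrix},\quad
W=\begin{bmatrix}B_\omega\\D_\omega\end{bmatrix},\quad
G=\begin{bmatrix}B_f\\D_f\end{bmatrix}.
\]
The residual $r=\F(\q)L[y^\top\ u^\top]^\top\in\R^{n_r}$ is generated by
\begin{equation}\label{eq:filter}
\F(\q)=\frac{\mathcal N(\q)}{a(\q)},\qquad
\mathcal N(\q)=\sum_{i=0}^{d_N}N_i\q^i,\qquad
a(\q)=\q^{d_N+1}+\sum_{i=0}^{d_N}a_i\q^i.
\end{equation}
The integers $d_N$ and $n_r$ are fixed, and a filter is identified with its
coefficients $a_i\in\R$ and $N_i\in\R^{n_r\times(n_x+n_y)}$. The signals $(x,d)$,
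$\omega$ and $f$ enter the residual through $-\F H$, $\T_{\omega r}=-\F W$ and
$\T_{fr}=-\F G$, respectively.

The fault frequencies lie in the intervals
\[
\Theta_m=[\theta_{c_m}-\theta_{d_m},\,\theta_{c_m}+\theta_{d_m}]
\subset[-\pi,\pi],\qquad m\in\{1,\dots,n_\theta\}.
\]
For a stable transfer function $\T$, the two performance indices are
\[
\|\T\|_{\Hto}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\T(\e^{j\theta})\|_F^2\,
\mathrm d\theta,\qquad
\|\T\|_{\Hmin(\Theta_m)}=\min_{\theta\in\Theta_m,\ \|f\|=1}
\|\T(\e^{j\theta})f\|,
\]
where $f$ ranges over complex vectors. As in~\cite{DPPM}, stability of the filter
is part of the $\Hto$ requirement.

\medskip\noindent\textbf{Problem 1} (Detection filter design
\cite[Problem~1a]{DPPM})\textbf{.}
\emph{For a weight $\alpha\in[0,1]$, minimize $\alpha\eta_1-(1-\alpha)\eta_2$
over $\eta_1,\eta_2\in\R_+$ and filters~\eqref{eq:filter}, subject to}
\begin{subequations}\label{eq:spec}
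\begin{align}
&\F(\q)H(\q)=0,\label{eq:spec1}\\
&a\text{ is stable and }\|\T_{\omega r}\|_{\Hto}^2\le\eta_1,\label{eq:spec2}\\
&\|\T_{fr}\|_{\Hmin(\Theta_m)}^2\ge\eta_2,\qquad
m\in\{1,\dots,n_\theta\}.\label{eq:spec3}
\end{align}
\end{subequations}
A feasible triple $(\F,\eta_1,\eta_2)$ is called \emph{strictly feasible} if the
inequalities in \eqref{eq:spec2} and \eqref{eq:spec3} are strict.

\section{Fault Detection: Exact Finite Reformulation}\label{sec:FD}

The finite program is written in terms of the observable canonical form. Let
$N_{i,s}$ be row $s$ of $N_i$, and set
\[
A_r=\begin{bmatrix}0&\cdots&0&-a_0\\1&\cdots&0&-a_1\\
\vdots&\ddots&\vdots&\vdots\\0&\cdots&1&-a_{d_N}\end{bmatrix},\qquad
B_s=\begin{bmatrix}N_{0,s}\\\vdots\\N_{d_N,s}\end{bmatrix},\qquad
C_r=\begin{bmatrix}0&\cdots&0&1\end{bmatrix}.
\]
With $n=n_r(d_N+1)$ and $\mathcal B=-[B_1^\top\ \cdots\ B_{n_r}^\top]^\top$, define
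\[
\Ar=I_{n_r}\otimes A_r\in\R^{n\times n},\qquad \Cr=I_{n_r}\otimes C_r,\qquad
\Bw=\mathcal BW,\qquad \Bf=\mathcal BG.
\]
The eigenvalues of $\Ar$ are the roots of $a$. Moreover, the identity
$[1\ z\ \cdots\ z^{d_N}](zI-A_r)=a(z)C_r$ gives
\begin{equation}\label{eq:real}
\T_{\omega r}(z)=\Cr(zI-\Ar)^{-1}\Bw,\qquad \T_{fr}(z)=\Cr(zI-\Ar)^{-1}\Bf.
\end{equation}
Put $E=[-I\ \ \Ar\ \ \Bf]$, $\delta_m=\e^{j\theta_{c_m}}$, and
\[
\bar{\mathcal N}=[N_0\ \cdots\ N_{d_N}],\qquad
\bar H=\begin{bmatrix}H_0&H_1&&\\&\ddots&\ddots&\\&&H_0&H_1\end{bmatrix}.
\]
For a margin $\vartheta\in\R_+$, the program of~\cite{DPPM} is
\begin{subequations}\label{eq:prog}
\begin{align}
\min\ \ &\alpha\eta_1-(1-\alpha)\eta_2\notag\\
\text{s.t.}\ \ &\bar{\mathcal N}\bar H=0,\label{eq:prog1}\\
&\begin{bmatrix}P_1&\Ar P_1&\Bw\\ *&P_1&0\\ *&*&I\end{bmatrix}\succeq\vartheta I,
\quad\begin{bmatrix}Q_1&\Cr P_1\\ *&P_1\end{bmatrix}\succeq\vartheta I,
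\quad\Tr Q_1\le\eta_1-\vartheta,\label{eq:prog2}\\
&\begin{bmatrix}-P_{2m}&\delta_mQ_{2m}&0\\ *&\Xi_m&0\\ *&*&\eta_2I\end{bmatrix}
+E^\top V_m+V_m^\top E\preceq-\vartheta I,\quad
Q_{2m}\succeq\vartheta I\quad\text{for all }m,\label{eq:prog3}
\end{align}
\end{subequations}
where $\Xi_m=P_{2m}-2\cos(\theta_{d_m})Q_{2m}-\Cr^\top\Cr$. Its variables are
$\eta_1,\eta_2\in\R_+$, the filter coefficients, and the auxiliary matrices: real
symmetric $P_1,Q_1$ of orders $n,n_r$, Hermitian $P_{2m},Q_{2m}$ of order $n$,
and $V_m\in\R^{n\times(2n+n_f)}$.

\begin{Thm}[Exactness for detection {\cite[Theorem~3.1]{DPPM}}]\label{thm:FD}
Problem~1 is equivalent to program~\eqref{eq:prog} with a sufficiently small
margin, in the following sense.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item For any $\vartheta\in\R_+$ and any feasible point of~\eqref{eq:prog}, the
triple $(\F,\eta_1,\eta_2)$ is strictly feasible for Problem~1.
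\item Every strictly feasible triple of Problem~1 has auxiliary matrices with
which it satisfies \eqref{eq:prog} for all sufficiently small $\vartheta$. In
particular, this applies to $(\F,\eta_1+\varepsilon,\eta_2-\varepsilon)$ whenever
$(\F,\eta_1,\eta_2)$ is feasible and $0<\varepsilon<\eta_2$.
\item As $\vartheta\downarrow0$, the infimum of~\eqref{eq:prog} converges in
$[-\infty,+\infty]$ to that of Problem~1.
\end{enumerate}
\end{Thm}

\begin{proof}
See Section~\ref{ss:main}.
\end{proof}

\begin{Rem}[Meaning of the equivalence]
Items (i)--(iii) spell out the role of the small margin, which is left implicit
in~\cite{DPPM}. By (i), the strictness in (ii) cannot be dropped. The filter is
the same on both sides, so the theorem remains valid if any further constraint on
its coefficients, such as a normalization of $\bar{\mathcal N}$, is added to both
problems. No controllability, observability or rank assumption is needed.
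\end{Rem}

\section{Fault Estimation: Exact Finite Reformulation}\label{sec:FE}

For estimation, $n_r=n_f$ and the residual is required to track the fault.

\medskip\noindent\textbf{Problem 2} (Estimation filter design
\cite[Problem~2]{DPPM})\textbf{.}
\emph{For a weight $\beta\in[0,1]$, minimize $\beta\eta_1+(1-\beta)\eta_3$ over
$\eta_1,\eta_3\in\R_+$ and filters~\eqref{eq:filter}, subject to
\eqref{eq:spec1}, \eqref{eq:spec2} and}
\begin{equation}\label{eq:est}
\max_{\theta\in\Theta_m,\ \|f\|=1}\|\T_{fr}(\e^{j\theta})f-f\|^2\le\eta_3,
\qquad m\in\{1,\dots,n_\theta\}.
\end{equation}

\begin{Cor}[Exactness for estimation {\cite[Theorem~4.1]{DPPM}}]\label{cor:FE}
Let $\bar\Xi_m=P_{2m}-2\cos(\theta_{d_m})Q_{2m}+\Cr^\top\Cr$. Problem~2 is
equivalent to minimizing $\beta\eta_1+(1-\beta)\eta_3$ subject to
\eqref{eq:prog1}, \eqref{eq:prog2} and
\[
\begin{bmatrix}-P_{2m}&\delta_mQ_{2m}&0\\ *&\bar\Xi_m&-\Cr^\top\\
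*&*&(1-\eta_3)I\end{bmatrix}+E^\top V_m+V_m^\top E\preceq-\vartheta I,\quad
Q_{2m}\succeq\vartheta I\quad\text{for all }m.
\]
The equivalence is in the sense of Theorem~\ref{thm:FD}, with $\eta_3$ in place
of $\eta_2$ and $\eta_3+\varepsilon$, $\varepsilon>0$, in place of
$\eta_2-\varepsilon$.
\end{Cor}

\begin{proof}
See Section~\ref{ss:main}.
\end{proof}

\section{Technical Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs for a single frequency range}

Throughout this subsection, $\Theta=[\theta_c-\theta_d,\theta_c+\theta_d]$ with
$0\le\theta_d\le\pi$, and $\delta=\e^{j\theta_c}$. The simplification lies in the
proof of the following lemma.

\begin{Lem}[Splitting by endpoint deflation]\label{lem:split}
Suppose that $X,Y\in\Cx^{n\times\ell}$ satisfy
\begin{equation}\label{eq:dual}
XX^*-YY^*=0,\qquad \delta XY^*+\bar\delta YX^*-2\cos(\theta_d)XX^*\succeq0.
\end{equation}
Then $\Cx^\ell$ has an orthonormal basis $v_1,\dots,v_\ell$ such that
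$Yv_i=\e^{j\theta_i}Xv_i$ with $\theta_i\in\Theta$.
\end{Lem}

\begin{proof}
Use induction on $\ell$, the case $\ell=0$ being empty. Let
$\zeta=\e^{j(\theta_c+\theta_d)}$.

Suppose first that $Yv=\zeta Xv$ for a unit vector $v$, and choose $\Omega$ so
that $[v\ \ \Omega]$ is unitary. Since $I=vv^*+\Omega\Omega^*$, each left-hand
side in~\eqref{eq:dual} is the sum of its values at the pairs $(Xv,Yv)$ and
$(X\Omega,Y\Omega)$. Both values at the first pair are zero, because $|\zeta|=1$
and $\delta\bar\zeta+\bar\delta\zeta=2\cos\theta_d$. Hence the second pair
satisfies~\eqref{eq:dual}. If $w_1,\dots,w_{\ell-1}$ is its basis, then
$v,\Omega w_1,\dots,\Omega w_{\ell-1}$ is a basis as required.

Otherwise, $Y-\zeta X$ has rank $\ell$. Since
$\ran Y=\ran YY^*=\ran XX^*=\ran X$, there is a square matrix $U$ with $Y=XU$.
Then $Y-\zeta X=X(U-\zeta I)$, so \emph{$X$ has rank $\ell$ as well}.
Multiplying~\eqref{eq:dual} by a left inverse of $X$ on the left, and by its
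adjoint on the right, gives
\[
UU^*=I,\qquad \delta U^*+\bar\delta U\succeq2\cos(\theta_d)I.
\]
Thus $U$ is unitary and has an orthonormal eigenbasis $v_i$. Write its eigenvalues
as $\e^{j\theta_i}$ with $|\theta_i-\theta_c|\le\pi$. Then
$Yv_i=\e^{j\theta_i}Xv_i$, and the inequality gives
$\cos(\theta_i-\theta_c)\ge\cos\theta_d$, that is, $\theta_i\in\Theta$.
\end{proof}

Call $\xi=(x^+,x,f)\in\Cx^{n}\times\Cx^n\times\Cx^{n_f}$ a
\emph{$\Theta$-sinusoid} if $E\xi=0$ and $x^+=\e^{j\theta}x$ for some
$\theta\in\Theta$. With the same block sizes, set
\[
\Lambda(P,Q)=\begin{bmatrix}-P&\delta Q&0\\
\bar\delta Q&P-2\cos(\theta_d)Q&0\\0&0&0\end{bmatrix}.
\]
The next proof is the separation argument of~\cite{Rantzer,IMF}. The scalar
multiplier familiar from Finsler's lemma is included among its variables, so no
separate elimination step is needed.

\begin{Prop}[Certificate for one frequency range]\label{prop:cert}
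For a Hermitian matrix $\Pi$ of order $2n+n_f$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=9mm]
\item $\xi^*\Pi\xi<0$ for every nonzero $\Theta$-sinusoid $\xi$;
\item $\Pi+\Lambda(P,Q)+E^\top V+V^\top E\prec0$ for some Hermitian $P$, some
$Q\succ0$ and some real $V$.
\end{enumerate}
\end{Prop}

\begin{proof}
Assume (b). On a $\Theta$-sinusoid of frequency $\theta$, the terms with $V$
vanish, and
\[
\xi^*\Lambda(P,Q)\xi=2\bigl(\cos(\theta-\theta_c)-\cos\theta_d\bigr)\,x^*Qx\ge0.
\]
This gives (a).

Assume (a). It suffices to find a negative definite matrix in the convex set
\[
\mathcal K=\{\Pi+\Lambda(P,Q)-2\mu E^\top E:\ P=P^*,\ Q\succeq0,\ \mu\ge0\},
\]
since one can then take $V=-\mu E$ and add a small positive multiple of $I$ to
$Q$. Suppose there is none. Separating $\mathcal K$ from the negative definite
matrices gives a Hermitian $S\ne0$ with $\Tr(SK)\ge\Tr(SM)$ for all
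$K\in\mathcal K$ and $M\prec0$. The right-hand side is bounded above in $M$ only
if $S\succeq0$, and then its supremum is $0$. Write $S=ZZ^*$, where $Z$ has
$\ell\ge1$ independent columns. Let $Y$ consist of the first $n$ rows of $Z$, and
$X$ of the next $n$. The inequality $\Tr(SK)\ge0$ reads
\begin{multline*}
\Tr(Z^*\Pi Z)+\Tr\bigl[P(XX^*-YY^*)\bigr]\\
+\Tr\bigl[Q(\delta XY^*+\bar\delta YX^*-2\cos(\theta_d)XX^*)\bigr]
-2\mu\|EZ\|_F^2\ge0.
\end{multline*}
Setting $P$, $Q$ and $\mu$ to zero gives $\Tr(Z^*\Pi Z)\ge0$. Scaling up each of
them separately gives \eqref{eq:dual} and $EZ=0$. For the basis of
Lemma~\ref{lem:split}, every $Zv_i$ is therefore a nonzero $\Theta$-sinusoid. By
(a),
\[
\Tr(Z^*\Pi Z)=\sum_{i=1}^{\ell}(Zv_i)^*\Pi(Zv_i)<0,
\]
which is a contradiction.
\end{proof}

\begin{Rem}[Why the endpoint is removed first]
It is not enough to diagonalize an arbitrary unitary $U$ with $Y=XU$. For
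$\Theta=[-\pi/2,\pi/2]$, the pair $X=[1\ \ 1]$, $Y=[1\ \ {-1}]$
satisfies~\eqref{eq:dual}, yet $U=\diag(1,-1)$ has the inadmissible frequency
$\pi$. Deflation finds $v=\frac12(1+j,\,1-j)^\top$ and then $\bar v$, with
frequencies $\pi/2$ and $-\pi/2$.
\end{Rem}

\subsection{Proofs of the exact reformulations}\label{ss:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FD}}]
Fix $(\F,\eta_1,\eta_2)$. The \emph{strict form} of an inequality
in~\eqref{eq:prog} is obtained by setting $\vartheta=0$ and making it strict.
Each inequality implies its strict form. Conversely, the finitely many strict
forms imply the original inequalities for all sufficiently small $\vartheta$. For
(i) and (ii), it is thus enough to match the strict forms of \eqref{eq:spec}
and~\eqref{eq:prog}.

\emph{Decoupling.} The blocks of $\bar{\mathcal N}\bar H$ are the coefficients of
$\mathcal N(\q)H(\q)$. Hence \eqref{eq:prog1} is equivalent to~\eqref{eq:spec1}.

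\emph{Noise.} This is the classical Gramian argument. By Schur complements, the
strict form of \eqref{eq:prog2} is
\begin{equation}\label{eq:lyap}
P_1\succ0,\quad \Delta:=P_1-\Ar P_1\Ar^\top-\Bw\Bw^\top\succ0,\quad
Q_1\succ\Cr P_1\Cr^\top,\quad \Tr Q_1<\eta_1.
\end{equation}
It forces stability, since $w^*\Ar=\lambda w^*$ with $w\neq0$ gives
$(1-|\lambda|^2)w^*P_1w>0$. For stable $\Ar$, the equation defining $\Delta$ is
equivalent to
\[
P_1=\Gamma(\Delta):=\sum_{k\ge0}\Ar^k(\Bw\Bw^\top+\Delta)(\Ar^\top)^k,
\]
and $\|\T_{\omega r}\|_{\Hto}^2=\Tr(\Cr\Gamma(0)\Cr^\top)$ by \eqref{eq:real} and
Parseval's identity. As $\Gamma(\Delta)\succeq\Gamma(0)$, \eqref{eq:lyap} implies
strict \eqref{eq:spec2}. Conversely, strict \eqref{eq:spec2} gives
\eqref{eq:lyap} with $P_1=\Gamma(tI)$ and $Q_1=\Cr P_1\Cr^\top+tI$ for small
$t>0$.

\emph{Sensitivity.} By the previous step, $\Ar$ may be assumed stable in both
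directions. The strict form of \eqref{eq:prog3} for the index $m$ is condition (b)
of Proposition~\ref{prop:cert}, with $\Theta=\Theta_m$ and
$\Pi=\diag(0,-\Cr^\top\Cr,\eta_2I)$. The nonzero $\Theta_m$-sinusoids are exactly
the vectors
\[
\xi=(\e^{j\theta}x,\,x,\,f),\qquad x=(\e^{j\theta}I-\Ar)^{-1}\Bf f,\qquad
\theta\in\Theta_m,\quad f\ne0.
\]
For these, \eqref{eq:real} gives
$\xi^*\Pi\xi=\eta_2\|f\|^2-\|\T_{fr}(\e^{j\theta})f\|^2$. The minimum defining the
$\Hmin$ index is attained, by compactness. So condition (a) says precisely that
$\|\T_{fr}\|_{\Hmin(\Theta_m)}^2>\eta_2$. This proves (i) and (ii).

\emph{Optimal values.} By (i), the infimum of~\eqref{eq:prog} is never below that
of Problem~1. The shift in (ii) raises the cost of any feasible triple by exactly
$\varepsilon$ and makes it feasible for \eqref{eq:prog} for all small $\vartheta$.
Since $\varepsilon$ can be arbitrarily small, (iii) follows.
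\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:FE}}]
Repeat the preceding proof with
\[
\Pi=[0\ \ \Cr\ \ {-I}]^\top[0\ \ \Cr\ \ {-I}]-\diag(0,0,\eta_3I)
\]
in the sensitivity step. Condition (b) is then the strict form of the constraint
in the corollary. On a sinusoid,
$\xi^*\Pi\xi=\|\T_{fr}(\e^{j\theta})f-f\|^2-\eta_3\|f\|^2$, so condition (a) is
strict~\eqref{eq:est}. Raising $\eta_1$ and $\eta_3$ by $\varepsilon$ again
raises the cost by $\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The exact reformulations of the detection and estimation problems
in~\cite{DPPM} have been derived from one separation argument, one rank count and
the Gramian series. The frequency restriction, usually handled by a contractive
completion, requires only the removal of the sinusoids at an endpoint of each
interval.

\end{document}
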